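# When Do Operator-valued Kernels Need a Finite Trace? Uniform Convergence under Rearrangement-invariant Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform generalization bounds for operator-valued kernels, definite or indefinite, usually require a trace-class kernel and grow with the square root of the trace. We determine when this dependence is real, for outputs in $L^2[0,1]$ and for every non-constant Lipschitz loss that depends only on the distribution of the values of the residual. Suppose the diagonal of the (majorant) kernel has norm at most $1$ and trace at most $d$, and let $n\ge d\ge 2$. The worst-case uniform deviation over the unit ball is then of order $\sqrt{1/n}$, $\sqrt{\log d/n}$ or $\sqrt{d^{1-o(1)}/n}$, according as the loss depends on the mean of the residual only, on its mean and variance, or on anything more. We also treat infinite trace. For the $L^2$ distance, the worst-case rate is $n^{-1/2}$ exactly when the eigenvalue bounds satisfy $\tau_j=O(1/\log j)$. For the $L^p$ distance with $1\le p<2$, the same rate forces $\sum_{j\le n}\tau_j=n^{o(1)}$. The proofs use a dimension-free contraction inequality for norms and kernels built from locally decodable codes.

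## 1 Introduction

In functional regression one learns a map $F:\mathcal X\to\mathcal Y$ that sends curves to curves. Operator-valued kernels provide hypothesis spaces for this task (Kadri et al., 2016). Following the scalar theory of Ong et al. (2004), Saha and Balamurugan (2020) allowed these kernels to be indefinite, so that the hypothesis space is a reproducing kernel Krein space (RKKS).

Their estimator is a stationary point of a non-convex objective, and the stability arguments used for positive definite kernels do not apply to it. They turn instead to uniform convergence over a ball, through the inequality of Maurer (2016). This requires a trace-class kernel, and they point out the difficulty of doing without that assumption.

Indefiniteness makes the difficulty more pressing. A continuous positive definite output kernel always defines a trace-class operator, by Mercer's theorem. An indefinite one need only be Hilbert-Schmidt. It is therefore natural to ask whether the trace belongs to the learning problem or only to the proof. We show that the answer depends on the loss, and that within a broad class of losses only three answers are possible.

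**Contributions:** We study all non-constant Lipschitz losses on $L^2[0,1]$ that depend only on the law of the residual. For kernels whose diagonal has norm at most $1$ and trace at most $d$, Theorem 5.1 gives the following worst-case uniform deviations when $n\ge d\ge2$.

| The loss depends on | Examples | Deviation |
|---|---|---|
| the mean only | error of the time average | $\sqrt{1/n}$ |
| the mean and variance | $L^2$ distance, Huber function of the $L^2$ distance | $\sqrt{\log d/n}$ |
| anything more | $L^p$ distance for $1\le p<2$; pointwise Huber or pinball loss | $\sqrt{d^{1-o(1)}/n}$ |

Theorem 5.2 treats arbitrary eigenvalue decay. It gives the worst-case rate up to absolute constants for the $L^2$ distance, and up to a factor $n^{o(1)}$ for the $L^p$ distances with $1\le p<2$. As a consequence we bound the risk of the Krein stabilizer in terms of its norm, for bounded outputs and eigenvalues of order $1/\log j$.

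**Paper organization:** Section 2 sets up the problem. Sections 3 and 4 give the tools for the upper and lower bounds, and Section 5 states the main theorems. Section 6 discusses related work and Section 7 concludes. All proofs are in Appendices A to C.

## 2 Generalized Operator-valued Kernels and the Learning Problem

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Independent standard Gaussian and Rademacher variables are written $g_i$ and $\varepsilon_i$.

**Assumption 2.1.** The spaces are $\mathcal X=\mathcal Y=L^2[0,1]$ over the reals. All reproducing kernel spaces are separable and consist of continuous functions.

A generalized operator-valued kernel is a difference $\breve K=K_1-K_2$ of non-negative $\mathcal L(\mathcal Y)$-valued kernels. Their Hilbert spaces can be chosen to intersect trivially, and then $\mathcal K=\mathcal H_1\oplus\mathcal H_2$ is an RKKS with kernel $\breve K$ (Saha and Balamurugan, 2020). With the norm $\|F\|^2=\|F_1\|^2+\|F_2\|^2$, it is a Hilbert space whose kernel is the *majorant* $K=K_1+K_2$. We denote its unit ball by $\mathcal B_{\mathcal K}$.

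The ball depends only on $K$. Any non-negative kernel whose space has dimension at least two is the majorant of an indefinite kernel, obtained by splitting the space orthogonally. Hence allowing indefinite kernels does not change the worst cases below.

**Definition 2.1. Eigenvalue profile.** For a bounded operator $M\succeq0$, put
$$\tau_j(M)=\sup_{\dim E=j}\ \inf_{v\in E,\,\|v\|=1}\langle Mv,v\rangle,\qquad \|M\|_{\log}=\sup_{j\ge1}\tau_j(M)\log(ej).$$

For compact $M$, the $\tau_j(M)$ are the eigenvalues in decreasing order. If $\|M\|\le1$ and $\operatorname{Tr}M\le d$ with $d\ge1$, then $\tau_j(M)\le\min\{1,d/j\}$, so $\|M\|_{\log}\le\log(ed)$.

**An example with infinite trace:** Let $\breve K(x,x')=e^{-\|x-x'\|^2}G$, where $(Gy)(t)=\int_0^{1-t}y(s)\,ds$. The eigenvalues of $G$ are $(-1)^j/((j+\frac12)\pi)$ for $j\ge0$. Every majorant therefore has infinite trace on the diagonal. The majorant $e^{-\|x-x'\|^2}|G|$ nevertheless has bounded $\|K(x,x)\|_{\log}$.

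**Definition 2.2. Rearrangement-invariant loss.** Regard $r\in\mathcal Y$ as a random variable on $[0,1]$. A rearrangement-invariant loss is $\ell_y(v)=N(v-y)$, where $N:\mathcal Y\to\mathbb R$ is non-constant and $1$-Lipschitz, and $N(r)$ depends only on the law of $r$. We say that $N$ has:

1. *order one* if it is a function of the mean of $r$;
2. *order two* if it is a function of the mean and variance, but not of the mean alone;
3. *higher order* otherwise.

We write $N(P)$ for its value on a law $P$. Every coupling can be realized on $[0,1]$, so $N$ is $1$-Lipschitz for the Wasserstein distance $W_2$.

**Definition 2.3. Uniform deviation.** Let $(x_i,y_i)_{i\le n}$ be an i.i.d. sample and put $\bar\ell_F(x,y)=\ell_y(F(x))-\ell_y(0)$. The uniform deviation is
$$\mathbb E\sup_{F\in\mathcal B_{\mathcal K}}\Big|\frac1n\sum_{i=1}^n\bar\ell_F(x_i,y_i)-\mathbb E\,\bar\ell_F(x,y)\Big|.$$
We take its supremum over all distributions and over one of two classes of kernels:

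1. $\mathcal D_n(N,d)$ uses the kernels with $\|K(x,x)\|\le1$ and $\operatorname{Tr}K(x,x)\le d$ for all $x$.
2. $\mathcal D_n(N,\tau)$, for a non-increasing sequence $\tau_j\ge0$, uses the kernels with $\tau_j(K(x,x))\le\tau_j$ for all $x$ and $j$.

Subtracting $\ell_y(0)$ avoids moment conditions on $y$. It has no effect on our lower bounds, in which $y$ is deterministic.

The known bound is the following (Maurer, 2016, Section 4.3). For bounded operators $A_i$ from a separable Hilbert space to $\mathcal Y$ and $1$-Lipschitz functions $h_i$,
$$\mathbb E\sup_{\|w\|\le1}\sum_i\varepsilon_ih_i(A_iw)\le\Big(2\sum_i\operatorname{Tr}A_iA_i^*\Big)^{1/2}.\tag{1}$$
When $A_i$ is evaluation at $x_i$, we have $A_iA_i^*=K(x_i,x_i)$.

## 3 A Contraction Inequality for Norms

For distance functions, the trace in (1) can be replaced by $\|\cdot\|_{\log}$.

**Theorem 3.1.** For bounded operators $A_1,\dots,A_n$ from a separable Hilbert space to $\mathcal Y$ and arbitrary $y_i\in\mathcal Y$,
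$$\mathbb E\sup_{\|w\|\le1}\sum_{i=1}^ng_i\|A_iw-y_i\|\le C\Big(\sum_{i=1}^n\|A_iA_i^*\|_{\log}\Big)^{1/2}.$$

Squared norms can be handled by matrix concentration. The obstacle here is that the square root is not Lipschitz, so infinitely many scales contribute. Appendix A treats all scales together by maximizing a smoothed Gaussian width over ellipsoidal localizations. At a maximizer, the optimality conditions force every $\|A_iw-y_i\|^2$ to concentrate, and this shows that the maximizer sits at the finest scale.

**Corollary 3.1.1.** If $N$ has order one or two, then
$$\mathbb E\sup_{\|w\|\le1}\sum_i\varepsilon_iN(A_iw-y_i)\le C\Big(\sum_i\|A_iA_i^*\|_{\log}\Big)^{1/2}.\tag{2}$$
For order one, $\|\cdot\|_{\log}$ may be replaced by the operator norm.

## 4 Operator-valued Kernels from Locally Decodable Codes

We now show that nothing like (2) holds for losses of higher order. Such a loss can detect the parity of many signs, and a parity test can decode an error-correcting code.

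**Definition 4.1. Parity pair.** Let $\xi_1,\dots,\xi_q$ be independent uniform signs. Let $(U,H)$ be a pair of square-integrable real random variables, independent of the signs, with $(q+1)\mathbb EH^2\le1$. The two laws
$$P^{\pm}=\operatorname{Law}\Big(U+H\sum_j\xi_j\ \Big|\ \prod_j\xi_j=\pm1\Big)$$
form a $q$-parity pair.

**Lemma 4.1.** Let $Q\ge4$ be a power of two, let $m\ge1$, and put $k=\binom{m+Q-2}{m}$. For every $(Q-1)$-parity pair there are $y\in\mathcal Y$, contractions $A_1,\dots,A_k:\mathbb R^{Q^m}\to\mathcal Y$, and unit vectors $w_b$, $b\in\{\pm1\}^k$, such that $A_iw_b-y$ has law $P^{b_i}$ for all $i$ and $b$.

**Lemma 4.2.** If $N$ has higher order, there is $c_N>0$ such that, for every sufficiently large power of two $Q$, some $(Q-1)$-parity pair satisfies $|N(P^+)-N(P^-)|\ge c_NQ^{-4}$.

The gap in Lemma 4.2 is only polynomially small, however smooth $N$ may be. For a sufficiently large absolute constant $C_0$, put
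$$\zeta(d)=\exp\big(C_0\sqrt{\log(3d)\log\log(3d)}\big)=d^{o(1)}.$$

**Theorem 4.3.** Let $N$ have higher order. There is $c_N>0$ such that, for every integer $d\ge1$, some kernel with $\|K(x,x)\|\le1$ and $\operatorname{rank}K(x,x)\le d$ and some distribution have uniform deviation at least
$$c_N\,\zeta(d)^{-1}\min\{1,\sqrt{d/n}\}\qquad\text{for all }n\ge1.$$

**Examples of higher order:** The two laws of a $3$-parity pair have the same mean and variance. Suppose $\phi$ is continuous and $\int\phi(r(t))\,dt$ depends only on these two quantities. Taking $U$ and $H$ constant shows that the third differences of $\phi$ with small step vanish, so $\phi$ is a polynomial of degree at most two. Hence every pointwise loss with a non-affine $1$-Lipschitz $\phi$ has higher order, and so does $\|\cdot\|_p$ for $1\le p<2$.

## 5 Bounds on Generalization Error

**Theorem 5.1 (Trichotomy).** Let $N$ be a rearrangement-invariant loss and let $n,d\ge1$ be integers.

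1. If $N$ has order one, then $\mathcal D_n(N,d)\asymp n^{-1/2}$.
2. If $N$ has order two, then $\mathcal D_n(N,d)\asymp\min\{1,\sqrt{\log(ed)/n}\}$.
3. If $N$ has higher order, then
$$c_N\,\zeta(d)^{-1}\min\{1,\sqrt{d/n}\}\le\mathcal D_n(N,d)\le C\min\{1,\sqrt{d/n}\}.$$

The upper constants are absolute, and the lower constants depend only on $N$.

The next theorem allows infinite trace.

**Theorem 5.2.** Let $\tau_1\ge\tau_2\ge\dots\ge0$ and $n\ge1$.

1. With absolute constants,
$$\mathcal D_n(\|\cdot\|_2,\tau)\asymp\sup_{j\ge1}\Big(\tau_j\min\Big\{1,\frac{\log(ej)}n\Big\}\Big)^{1/2}.$$
The upper bound holds for every loss of order one or two.
2. For $1\le p<2$,
$$\frac{c_p}{\zeta(n)^2}\Big(\frac1n\sum_{j\le n}\tau_j\Big)^{1/2}\le\mathcal D_n(\|\cdot\|_p,\tau)\le C\Big(\frac1n\sum_{j\le n}\tau_j\Big)^{1/2}.$$

Letting $n\to\infty$ in the first part shows that the $L^2$ rate is $O(n^{-1/2})$ if and only if $\tau_j=O(1/\log j)$. The exponent can jump at $p=2$. For $\tau_j=j^{-a}$ with $0<a<1$, the rate is $n^{-1/2}$ at $p=2$ and $n^{-a/2+o(1)}$ for every $p\in[1,2)$.

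We finally return to the squared loss, with risk $R(F)$ and empirical risk $R_e(F)$.

**Corollary 5.2.1.** Let $\kappa,b>0$. Suppose $\|K(x,x)\|_{\log}\le\kappa$ for all $x$ and $\|y\|\le b$ almost surely. With probability at least $1-\eta$, for all $F\in\mathcal K$ and all $s\ge b+\sqrt\kappa\|F\|$,
$$|R(F)-R_e(F)|\le Cs^2\sqrt{\frac{\log(2/\eta)+\log\log(es/b)}n}.$$

The stabilizer is $F=\sum_i\breve K(\cdot,x_i)u_i$, where $(\breve{\mathbf K}+\lambda I)\mathbf u=\mathbf y$ and $\breve{\mathbf K}$ is the block kernel matrix. It satisfies $R_e(F)=\lambda^2\|\mathbf u\|^2/n$ and $\|F\|^2=\langle\mathbf u,\mathbf K\mathbf u\rangle$. The corollary therefore gives a computable risk bound for every $\lambda$ at which the stabilizer exists, inside or outside $\mathcal B_{\mathcal K}$. It does not assert that the stabilizer's norm is small.

## 6 Related Work

The closest upper bound is (1), which Saha and Balamurugan (2020) carried over to Krein spaces. Caponnetto and De Vito (2007) also assume a finite trace. That assumption has been avoided for particular estimators with positive definite kernels, through stability (Audiffren and Kadri, 2013; Kadri et al., 2016; Laforgue et al., 2020) or spectral analysis (Meunier et al., 2024). Those results do not control the whole ball, and our lower bounds do not contradict them. Lei et al. (2019) and Foster and Rakhlin (2019) improve (1) for losses that are Lipschitz in $\ell_\infty$.

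Logarithmic dependence on dimension is familiar for quadratic forms, in matrix concentration (Tropp, 2015) and in learning quantum states (Aaronson, 2007). Linear dependence is known for losses designed to be hard (Feldman, 2016; see also Magen and Shamir, 2023). To our knowledge, neither a near-linear lower bound for a fixed standard loss in this setting nor a classification of losses has appeared before.

Our proofs borrow several ideas. The functional in Appendix A smooths the Wills functional (Vitale, 1996; Mourtada, 2023) in the manner of Guerra's (2003) interpolation. The use of localization to obtain small covariance is related to Eldan (2020). The codes are the classical Reed-Muller codes (Yekhanin, 2012). Briët, Naor and Regev (2012) used locally decodable codes in Banach space geometry, and Briët, Dvir and Gopi (2017) linked them to failures of uniform convergence. Li, Wang and Woodruff (2020) used the Fourier coefficients of $|\sum_j\xi_j|^p$ for sketching lower bounds. The contrast between our second and third cases parallels the exponential length of two-query codes (Kerenidis and de Wolf, 2004).

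## 7 Conclusion

For rearrangement-invariant Lipschitz losses, the worst-case dependence on the trace is absent, logarithmic or nearly linear. For the $L^2$ distance, eigenvalue decay of order $1/\log j$ is the exact replacement for the trace-class assumption. The factor $\zeta$ in the third case remains to be sharpened. Our lower bounds concern uniform convergence over general kernels, and make no claim about the subclass of separable kernels or about particular algorithms.

## Broader Impact

This work is theoretical. It indicates which losses allow uniform guarantees when the outputs are high-resolution curves.

## A Proofs of Theorem and Corollary in Section 3

It suffices to take the maximum over a finite subset $T$ of the unit ball. Restricting to the span of $T$ does not increase any $\tau_j$, so we may regard the $A_i$ as matrices with $D$ columns. Discard those that vanish, and put
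$$M_i=A_i^\top A_i,\qquad\kappa_i=8\|M_i\|_{\log},\qquad u_i(w)=\|A_iw-y_i\|^2.$$
By scaling, assume $\sum_i\kappa_i=1$. We must prove $\mathbb E\max_T\sum_ig_i\sqrt{u_i}\le C$.

### A.1 A Smoothed Wills Functional

Fix $\alpha\ge1$. Let $0<\beta\le\alpha$, let $(X_w)_{w\in T}$ be centered Gaussian with covariance $\Sigma$, and let $\varphi:T\to\mathbb R$. Define
$$z_w=e^{\alpha(X_w-\beta\Sigma_{ww}/2+\varphi(w))},\qquad z=\sum_wz_w,\qquad\Lambda(\beta,\Sigma,\varphi)=\frac1\beta\log\mathbb Ez^{\beta/\alpha}.$$
Let $\nu$ be the random probability vector $(z_w/z)$. Let $\tilde{\mathbb E}$ be expectation with density proportional to $z^{\beta/\alpha}$. Put
$$\pi=\tilde{\mathbb E}\nu,\qquad\mathcal E(\psi)=(\alpha-\beta)\,\tilde{\mathbb E}\operatorname{Var}_\nu\psi,\qquad V=\sum_w\pi_w\Sigma_{ww}-\sum_{w,w'}\pi_w\pi_{w'}\Sigma_{ww'}.$$
The form $\mathcal E$ is non-negative, and it does not increase when $\psi$ is composed with a $1$-Lipschitz function.

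**Lemma A.1.** Write $\Lambda=\Lambda(\beta,\Sigma,\varphi)$ and let $\psi:T\to\mathbb R$.

(a) $\Lambda(\beta,\Sigma,\varphi+t\psi)=\Lambda+t\,\mathbb E_\pi\psi+\frac{t^2}2\big(\mathcal E(\psi)+\beta\operatorname{Var}_\pi\psi\big)+O(t^3)$.

(b) $\Lambda(\beta,\Sigma,\varphi+\psi)\ge\Lambda+\beta^{-1}\log\mathbb E_\pi e^{\beta\psi}\ge\Lambda+\mathbb E_\pi\psi$.

(c) Along a $C^1$ path of covariances with $\dot\Sigma=\psi\psi^\top$, we have $\dot\Lambda=\mathcal E(\psi)/2$.

(d) For $\beta\le\beta'\le\alpha$, we have $\Lambda(\beta',\Sigma,\varphi+\psi)\ge\Lambda+\mathbb E_\pi\psi-(\beta'-\beta)V/2$.

(e) $\mathbb E\max_wX_w+\min\varphi-\frac\beta2\max_w\Sigma_{ww}\le\Lambda\le\max\varphi+\beta^{-1}\log|T|$.

*Proof.* (a) The first derivative is $\tilde{\mathbb E}\,\mathbb E_\nu\psi$. The second is $\alpha\tilde{\mathbb E}\operatorname{Var}_\nu\psi+\beta\widetilde{\operatorname{Var}}(\mathbb E_\nu\psi)$. Apply the law of total variance.

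(b) Adding $\psi$ multiplies $e^{\beta\Lambda}$ by $\tilde{\mathbb E}(\mathbb E_\nu e^{\alpha\psi})^{\beta/\alpha}$, which is at least $\tilde{\mathbb E}\,\mathbb E_\nu e^{\beta\psi}$.

(c) Gaussian interpolation contributes $\frac12\tilde{\mathbb E}[\alpha\operatorname{Var}_\nu\psi+\beta(\mathbb E_\nu\psi)^2]$. The term $-\beta\Sigma_{ww}/2$ contributes $-\frac\beta2\tilde{\mathbb E}\,\mathbb E_\nu\psi^2$. Their sum is $\mathcal E(\psi)/2$.

(d) Write $X_w=\langle g,f_w\rangle$ with $g$ standard Gaussian. Replacing every $f_w$ by $f_w-f$ leaves the function $\Lambda$ unchanged, by the change of variables $g\mapsto g+\beta f$. By (a), it also leaves $\pi$ unchanged. We may thus assume $\mathbb E_\pi f_w=0$, so that $V=\mathbb E_\pi\Sigma_{ww}$. Monotonicity of moments gives
$$\Lambda(\beta',\Sigma,\varphi+\psi)\ge\Lambda\big(\beta,\Sigma,\varphi+\psi-\tfrac{\beta'-\beta}2\operatorname{diag}\Sigma\big).$$
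Now apply (b).

(e) Use Jensen's inequality for the lower bound, and $z^{\beta/\alpha}\le\sum_wz_w^{\beta/\alpha}$ for the upper bound. ∎

### A.2 A Matrix Splitting

Let $\mathsf L(a,b)=\int_0^1a^tb^{1-t}dt$ be the logarithmic mean. For $\Gamma\succ0$ with eigenvalues $\gamma_j$, define in its eigenbasis
$$\|X\|_\Gamma^2=\sum_{j,l}\mathsf L(\gamma_j,\gamma_l)X_{jl}^2.$$
This norm is invariant under transposition. For symmetric $X$, the quantity $\|X\|_\Gamma^2$ is the second derivative of $\operatorname{Tr}e^{\log\Gamma+tX}$ at $t=0$, and it is at most $\operatorname{Tr}\Gamma X^2$.

**Lemma A.2.** Let $S\succeq2I$. Let $P_0,P_1,\dots$ be orthogonal projections that sum to $I$, commute with $S$, and satisfy $SP_k\preceq2^{k+2}P_k$. Let $M=A^\top A\preceq\kappa I$. Put $\Pi_k=\mathbf 1[M>2^{-k}\kappa]$, $t_k=2^{k-2}$, and
$$Y=S^{1/2}MS^{1/2},\qquad W=\kappa\sum_{k\ge1}2^ke^{t_k}S^{1/2}P_k\Pi_kP_kS^{1/2}.$$
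Then there is a splitting $A=A'+A''$ with
$$\|A'S^{1/2}\|^2\le8\kappa,\qquad S^{1/2}A''^\top A''S^{1/2}\preceq W.$$
Moreover, $\|Y\|_\Gamma^2\le C\kappa\operatorname{Tr}\Gamma(Y+W)$ for every $\Gamma\succ0$.

*Proof.* By scaling take $\kappa=1$, and note that $\Pi_0=0$. Set
$$A'=\sum_{k\ge0}A(I-\Pi_k)P_k,\qquad A''=\sum_{k\ge1}A\Pi_kP_k.$$
Write $G=A'S^{1/2}$, $G_k=A\Pi_kP_kS^{1/2}$ and $G''=\sum_{k\ge1}G_k$. For any vector $x$,
$$\|G^\top x\|^2\le4\sum_k2^k\|(I-\Pi_k)A^\top x\|^2\le8\|x\|^2,$$
because $\tau\sum_{2^k\le1/\tau}2^k\le2$ for each eigenvalue $\tau>0$ of $M$. In particular $\|A'\|\le2$ and $\|A''\|\le3$. By Cauchy-Schwarz, $G''^\top G''\preceq\sum_k2^kG_k^\top G_k\preceq W$. This proves the first two claims.

For the last claim we use the scalar inequality
$$\mathsf L(a,b)\sum_{k\ge1}\frac{t_k}{a+e^{t_k}b}\le C\qquad(a,b>0).$$
To check it, put $h=\log(a/b)$. If $h\le1$, then $\mathsf L\le eb$ and the sum is at most $C/b$. If $h>1$, then $\mathsf L\le a/h$. In that case the terms with $t_k\le2h$ total at most $4h/a$, and the others at most $a^{-1}\sum_kt_ke^{-t_k/2}$.

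Entrywise Cauchy-Schwarz now gives, for any matrices $X_k$,
$$\Big\|\sum_kX_k\Big\|_\Gamma^2\le C\sum_kt_k^{-1}\big(\operatorname{Tr}\Gamma X_kX_k^\top+e^{t_k}\operatorname{Tr}\Gamma X_k^\top X_k\big).$$
Also $\sum_kt_k^{-1}G_kG_k^\top\preceq16A''A''^\top\preceq144I$. Put $n_k=\operatorname{Tr}\Gamma G_k^\top G_k$. Then for any matrix $E$ of the shape of $A$ and any $c_k\in[0,1]$,
$$\Big\|E^\top\sum_kc_kG_k\Big\|_\Gamma^2\le C\Big(\operatorname{Tr}\Gamma E^\top E+\|E\|^2\sum_kc_k2^{-k}e^{t_k}n_k\Big).\tag{3}$$

Expand $Y=(G+G'')^\top(G+G'')$ and bound each term.

- We have $\|G^\top G\|_\Gamma^2\le8\operatorname{Tr}\Gamma G^\top G$.
- Inequality (3) with $E=G$ gives $\|G^\top G''\|_\Gamma^2\le C\operatorname{Tr}\Gamma(G^\top G+W)$.
- We have $G''^\top G''=\sum_l(U_l+U_l^\top)$ with $U_l=G_l^\top(\frac12G_l+\sum_{k>l}G_k)$. Since $\|G_l\|^2\le2^{l+2}$, inequality (3) gives $\|U_l\|_\Gamma^2\le C\sum_{k\ge l}e^{t_k}n_k$. Hence $\|G''^\top G''\|_\Gamma^2\le4\sum_l2^l\|U_l\|_\Gamma^2\le C\operatorname{Tr}\Gamma W$.

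Finally, $G^\top G\preceq2Y+2W$. ∎

### A.3 Proof of Theorem 3.1

Let $L$ be a large absolute constant, chosen below. The constants in Steps 1 to 5 do not depend on $L$.

**Step 1: a reference matrix.** Put $\Pi_{ik}=\mathbf 1[M_i>2^{-k}\kappa_i]$. The definition of $\kappa_i$ gives $\operatorname{Tr}\Pi_{ik}\le e^{2^k/8}$. Hence
$$\Omega=\frac ID+L\sum_i\kappa_i\sum_{k\ge1}e^{-2^k/4}\Pi_{ik}\qquad\text{satisfies}\qquad\operatorname{Tr}\Omega\le1+2L.$$
Let $\mathsf S(s)=\max(s,1)+\sqrt{\max(s,1)}$. For $\delta>0$, put $S=S_\delta=\mathsf S(\log(\delta\Omega^{-1}))$.

For $k\ge1$, let $P_k$ be the spectral projection of $\log(\delta\Omega^{-1})$ for $[2^k,2^{k+1})$, and let $P_0$ be the remaining projection. Lemma A.2, applied to $A_i$ and $\kappa_i$, defines $A_i',A_i'',Y_i$ and $W_i$. For $k\ge1$ we have
$$\sum_i\kappa_i\Pi_{ik}\preceq L^{-1}e^{2^k/4}\Omega,\qquad P_k\Omega P_k\preceq\delta e^{-2^k}P_k.$$
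Therefore
$$\sum_iW_i\preceq\frac\delta L\sum_{k\ge1}2^ke^{-2^k/2}SP_k\preceq\frac{C\delta}LS^{-1}.\tag{4}$$
With $\Omega_j$ the eigenvalues of $\Omega$, also put
$$r(\delta)=\sum_j\Omega_je^{-\sqrt{|\log(\delta/\Omega_j)|}/3},\qquad\rho(\delta)=2\int_0^\delta r(t)\frac{dt}t\le72\operatorname{Tr}\Omega.$$

**Step 2: the extremal problem.** Put $\bar\theta=1+2\max_{i,w}u_i(w)$. Let $\epsilon\in(0,1/10]$ be small, depending on all preceding data including $\alpha$. The parameters are
$$\delta\in[1/\alpha,\alpha],\qquad\theta_i\in[\kappa_i/\alpha,\bar\theta],\qquad m\in\mathbb R^D,\qquad B\succeq0.$$
Write $v=w-m$ and $\tilde v=S_\delta^{-1/2}v$, and define
$$\Sigma_{ww'}=\sum_i\int_0^{\theta_i}\min(u_i(w),t)\min(u_i(w'),t)\frac{dt}{t^2},$$
$$\varphi(w)=-\|v\|^2-\langle\tilde v,B\tilde v\rangle-\delta\operatorname{Tr}(e^{-B}+\epsilon B)-\rho(\delta)-L\sum_i\kappa_i\Big(\frac{\theta_i}{\theta_i+u_i}+\frac{\kappa_i\delta}{\kappa_i\delta+u_i}\Big).$$
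The function $J=\Lambda(1/\delta,\Sigma,\varphi)$ is continuous. By Lemma A.1(e), it tends to $-\infty$ as $\|m\|+\operatorname{Tr}B\to\infty$, so it attains its maximum. Steps 3 to 5 take place at a maximizer and show that $\delta=1/\alpha$ there.

**Step 3: optimality in $m$ and $B$.** For $a\in\mathbb R^D$ and symmetric $Y\preceq B$, let $\psi=\langle\tilde v,Y\tilde v\rangle+2\langle a,v\rangle$. Put $H=I+S^{-1/2}(B-Y)S^{-1/2}\succeq I$. Replacing $(m,B)$ by $(m+H^{-1}a,B-Y)$ adds to $\varphi$ the function
$$\psi-\langle a,H^{-1}a\rangle-\delta\operatorname{Tr}(e^{Y-B}-e^{-B}-\epsilon Y).$$
Maximality therefore gives
$$\Lambda(1/\delta,\Sigma,\varphi+\psi)-J\le\|a\|^2+\delta\operatorname{Tr}(e^{Y-B}-e^{-B}-\epsilon Y).\tag{5}$$

Taking $Y=0$ and using Lemma A.1(a) shows that $\mathbb E_\pi v=0$ and $\mathbb E_\pi vv^\top\preceq\delta I/2$. Hence
$$\Gamma:=\delta^{-1}\mathbb E_\pi\tilde v\tilde v^\top+\epsilon I\qquad\text{satisfies}\qquad0\prec\Gamma\prec I.$$
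Taking $a=0$ and using Lemma A.1(b) shows that $B$ minimizes $\operatorname{Tr}(e^{-B'}+\Gamma B')$ over $B'\succeq0$. This function is strictly convex, and its unconstrained minimizer $-\log\Gamma$ is positive definite. Thus $e^{-B}=\Gamma$ and $B\succ0$.

Put $b_i=A_im-y_i$, $\bar u_i=\mathbb E_\pi u_i$ and $\eta_i=\delta\operatorname{Tr}(\Gamma W_i+\epsilon Y_i)$. Then
$$\|b_i\|^2+\delta\operatorname{Tr}\Gamma(Y_i+W_i)=\bar u_i+\eta_i.\tag{6}$$
The choice $(Y,a)=t(Y_i,A_i^\top b_i)$ gives $\psi=t(u_i-\|b_i\|^2)$. The first-order terms of (5) cancel. Comparing second-order terms and using Lemma A.2, we obtain
$$\mathcal E(u_i)+\delta^{-1}\operatorname{Var}_\pi u_i\le2\kappa_i\|b_i\|^2+\delta\|Y_i\|_\Gamma^2\le C\kappa_i(\bar u_i+\eta_i).\tag{7}$$

We also need a lower tail bound. Put $u_i'=\|A_i'v+b_i\|^2$ and $\bar u_i'=\mathbb E_\pi u_i'$. By Lemma A.2,
$$\mathbb E_\pi\big(\sqrt{u_i}-\sqrt{u_i'}\big)^2\le\mathbb E_\pi\|A_i''v\|^2\le\eta_i.\tag{8}$$
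Let $Y_i'=S^{1/2}A_i'^\top A_i'S^{1/2}$, so that $\|Y_i'\|\le8\kappa_i$ and $Y_i'\preceq2Y_i+2W_i$. For $t\ge0$, the Golden-Thompson inequality gives
$$\operatorname{Tr}e^{-B-tY_i'}\le\operatorname{Tr}\Gamma e^{-tY_i'}\le\operatorname{Tr}\Gamma-(t-4\kappa_it^2)\operatorname{Tr}\Gamma Y_i'.$$
Apply (5) with $(Y,a)=-t(Y_i',A_i'^\top b_i)$, and use $\|A_i'\|^2\le4\kappa_i$, Lemma A.1(b) and (6). The result is
$$\delta\log\mathbb E_\pi e^{-t(u_i'-\bar u_i')/\delta}\le8\kappa_it^2(\bar u_i+\eta_i).\tag{9}$$

**Step 4: optimality in $\theta_i$.** We have $V=\sum_iV_i$, where
$$V_i=\int_0^{\theta_i}\operatorname{Var}_\pi\big(\min(u_i,t)\big)\frac{dt}{t^2}\le\min\big\{2\bar u_i,\ \theta_i\,\pi(u_i<\theta_i)\big\}.$$
Put $\omega_i(t)=\mathbb E_\pi\frac{tu_i}{(t+u_i)^2}$ and $\Delta_i=\kappa_i\delta$. We claim that, for $L$ large enough,
$$V_i\le C_1\big(\Delta_i\,\omega_i(\Delta_i)+\eta_i\big)\tag{10}$$
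with $C_1$ absolute.

Drop the index $i$. The claim is immediate if $\bar u\le100\eta$, so assume $\eta<\bar u/100$. Then (7) gives $\mathcal E(u)\le C\kappa\bar u$ and $\mathbb E_\pi u^2\le\bar u(\bar u+C\Delta)$. Jensen's inequality for the probability $u\,d\pi/\bar u$ yields
$$\omega(t)\ge\frac{t\bar u}{(t+\bar u+C\Delta)^2}.\tag{11}$$
If $\bar u\le16\Delta$, this gives $\Delta\,\omega(\Delta)\ge c\bar u$, which proves (10).

Now let $\bar u>16\Delta$. We first show that $\theta\le\bar u/16$. Otherwise $\theta>\Delta\ge\kappa/\alpha$, so $\theta$ may be decreased. Lemma A.1(a,c) and (11) then give
$$0\le\theta\,\partial_\theta J=\frac{\mathcal E(\min(u,\theta))}{2\theta}-L\kappa\,\omega(\theta)\le(C-cL)\frac{\kappa\bar u}\theta,$$
which is impossible for large $L$.

By (8), $\bar u'\ge0.81\bar u$. If $u<\bar u/16$, then either $u'\le\bar u/4$ or $\sqrt{u'}-\sqrt u\ge\sqrt{\bar u}/4$. Bound the first event by (9) and Chernoff's inequality, and the second by (8) and Markov's inequality. This gives
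$$V_i\le\frac{\bar u}{16}\Big(e^{-c\bar u/\Delta}+\frac{16\eta}{\bar u}\Big)\le C\frac{\Delta^2}{\bar u}+\eta.$$
Since (11) gives $\omega(\Delta)\ge c\Delta/\bar u$, the claim (10) follows.

Fix $L\ge C_1$ so large that (10) holds and (4) gives $C_1\sum_iW_i\preceq\delta S^{-1}$. Summing (10) yields
$$\frac V{2\delta}\le L\sum_i\kappa_i\omega_i(\Delta_i)+\delta\operatorname{Tr}S^{-1}\Gamma+C_1\epsilon\sum_i\operatorname{Tr}Y_i.\tag{12}$$

**Step 5: optimality in $\delta$.** Suppose $\delta>1/\alpha$, and replace $\delta$ by $\delta e^{-t}$ for small $t>0$. Let $\mathsf Z=\mathsf S'/\mathsf S$, using the left derivative, and put $Z=\mathsf Z(\log(\delta\Omega^{-1}))\succeq0$. The derivative of $\tilde v$ at $t=0^+$ is $Z\tilde v/2$. Since $\mathbb E_\pi\tilde v\tilde v^\top=\delta(\Gamma-\epsilon I)$, discarding non-negative terms gives
$$\mathbb E_\pi\dot\varphi\ge-\delta\operatorname{Tr}ZB\Gamma+\delta\operatorname{Tr}\Gamma+2r(\delta)+L\sum_i\kappa_i\omega_i(\Delta_i).$$
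Lemma A.1(d) and maximality give $\mathbb E_\pi\dot\varphi\le V/(2\delta)$. Together with (12), this implies
$$2r(\delta)\le\delta\operatorname{Tr}\big(ZB\Gamma-\Gamma+S^{-1}\Gamma\big)+C_1\epsilon\sum_i\operatorname{Tr}Y_i.\tag{13}$$

For all real $s$ and $b$ we have
$$\big(\mathsf Z(s)b-1+1/\mathsf S(s)\big)e^{-b}\le e^{-s-\sqrt{|s|}/3}.\tag{14}$$
Indeed, the left side is negative when $s\le1$. When $s>1$, direct calculation gives $1/\mathsf S\le\mathsf Z\le1$ and $1/\mathsf Z\ge s+\sqrt s/3$. The maximum over $b$ is then $\mathsf Z\,e^{-1-(1-1/\mathsf S)/\mathsf Z}\le e^{-1/\mathsf Z}$.

Apply (14) to each pair of eigenvalues of $\log(\delta\Omega^{-1})$ and $B$. Multiply by the squared inner product of the corresponding unit eigenvectors, and sum. This bounds the first term on the right of (13) by $r(\delta)$, so
$$r(\delta)\le C_1\epsilon\sum_i\operatorname{Tr}Y_i.$$
On $[1/\alpha,\alpha]$, the function $r$ has a positive minimum and $\sum_i\operatorname{Tr}Y_i$ is bounded. For small enough $\epsilon$ this is a contradiction. Hence $\delta=1/\alpha$. Since $\varphi\le0$, Lemma A.1(e) gives
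$$\max J\le\alpha^{-1}\log|T|.$$

**Step 6: conclusion.** Evaluate $J$ at $\delta=\alpha$, $\theta_i=\bar\theta$, $m=0$ and $B=S_\alpha$. There $\delta\operatorname{Tr}e^{-B}\le\operatorname{Tr}\Omega$, so for small $\epsilon$ we have
$$\varphi\ge-3-2L-73\operatorname{Tr}\Omega\ge-C.$$
The corresponding Gaussian vector $X$ does not depend on $\alpha$. Lemma A.1(e) gives
$$\mathbb E\max_wX_w\le C+\alpha^{-1}\big(\log|T|+\max_w\Sigma_{ww}\big),$$
and we let $\alpha\to\infty$.

For $0\le u'<u\le\bar\theta/2$,
$$\int_0^{\bar\theta}\big(\min(u,t)-\min(u',t)\big)^2\frac{dt}{t^2}\ge\frac{(u-u')^2}{2u}\ge\frac{(\sqrt u-\sqrt{u'})^2}2.$$
The Sudakov-Fernique inequality now gives $\mathbb E\max_T\sum_ig_i\sqrt{u_i}\le\sqrt2\,\mathbb E\max_wX_w\le C$. ∎

### A.4 Proof of Corollary 3.1.1

Let $P$ be the orthogonal projection onto the functions of mean zero, and fix a unit vector $e$ in its range. Then $N(r)=N(\langle r,1\rangle1+\|Pr\|e)$, so
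$$|N(r)-N(r')|^2\le\langle r-r',1\rangle^2+(\|Pr\|-\|Pr'\|)^2.$$
A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. By Sudakov-Fernique, the Gaussian average here is at most
$$\mathbb E\sup_w\sum_ig_i\langle A_iw,1\rangle+\mathbb E\sup_w\sum_ig_i\|PA_iw-Py_i\|.$$
The first term is at most $(\sum_i\|A_i\|^2)^{1/2}$. Theorem 3.1 bounds the second, since $P$ does not increase singular values. For order one, the second term is not needed. ∎

## B Proofs of Lemmas and Theorem in Section 4

### B.1 Proof of Lemma 4.1

Put $q=Q-1$ and $d=Q^m$. The polynomials on $\mathbb F_Q^m$ of total degree at most $Q-2$ form a $k$-dimensional space of functions. Hence there are points $a_1,\dots,a_k$ at which their values can be prescribed freely.

Let $\chi:\mathbb F_Q\to\{\pm1\}$ be a non-trivial additive character. For $b\in\{\pm1\}^k$, choose such a polynomial $f_b$ with $\chi(f_b(a_i))=b_i$ for all $i$. Index the coordinates of $\mathbb R^d$ by $\mathbb F_Q^m$, and set $w_b(a)=d^{-1/2}\chi(f_b(a))$.

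A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F_Q$. So for every direction $\theta$,
$$\prod_{t\ne0}\chi\big(f_b(a_i+t\theta)\big)=b_i.\tag{15}$$

Realize on $[0,1]$ three independent random elements:

- the pair $(U,H)$;
- a uniform direction $\theta\in\mathbb F_Q^m\setminus\{0\}$;
- signs $(\sigma_t)_{t\in\mathbb F_Q\setminus\{0\}}$, uniform subject to $\prod_t\sigma_t=1$.

Define
$$y=-U,\qquad A_iw=\sqrt d\,H\sum_{t\ne0}\sigma_t\,w(a_i+t\theta).$$
The signs are orthonormal because $q\ge3$, and each $a_i+t\theta$ is uniform on $\mathbb F_Q^m\setminus\{a_i\}$. Therefore
$$\|A_iw\|^2\le\frac{dq}{d-1}\,\mathbb EH^2\,\|w\|^2\le Q\,\mathbb EH^2\,\|w\|^2\le\|w\|^2.$$
By (15), given $\theta$, the signs $\sigma_t\chi(f_b(a_i+t\theta))$ are uniform subject to having product $b_i$. Thus $A_iw_b-y$ has law $P^{b_i}$. ∎

### B.2 Proof of Lemma 4.2

In this proof, constants may depend on $N$. We join two laws that $N$ distinguishes, up to small errors, by a chain of polynomially many parity pairs.

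Choose two laws with equal means and variances on which $N$ differs. Their variance is positive. Approximate each in $W_2$ by a smooth compactly supported density, and restore its mean and variance by an affine change of variable. By continuity, we obtain densities $f_0,f_1\in C_c^\infty$ with the same first two moments and $N(f_0)\ne N(f_1)$. Since $f_1-f_0$ annihilates $1$, $x$ and $x^2$, it equals $\eta'''$ for some $\eta\in C_c^\infty$.

Let $q=Q-1\ge7$, so that $q\equiv3\pmod4$. For real $h$, define the signed measure
$$\mu_h=\Big(\frac{\delta_h-\delta_{-h}}2\Big)^{*q}.$$
Its Fourier transform is $(\mathrm i\sin ht)^q$, and $\mu_{-h}=-\mu_h$. Pairing consecutive half-periods gives
$$c_q:=\int_0^\infty\frac{\sin^qs}{s^4}\,ds\ge\int_0^\pi\sin^qs\,\Big(\frac1{s^4}-\frac1{(s+\pi)^4}\Big)ds\ge\frac c{\sqrt q}.$$

Write $\|f\|_*=\int(1+x^2)|f|$. Convergence of probability laws in this norm implies convergence in $W_2$. For $0<h\le1/q$ we have $\|\mu_h*\eta\|_*\le Ch^4$. Indeed, four of the differences applied to $\eta$ give the factor $h^4$. The remaining ones have total variation at most $1$ and are supported in $[-1,1]$.

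The following integral, a form of Calderón's reproducing formula, therefore converges in $L^1$. Taking Fourier transforms identifies it:
$$\int_0^\infty(\mu_h*\eta)\frac{dh}{h^4}=-c_q\eta'''=c_q(f_0-f_1).$$
Removing the range $h<1/q$ leaves
$$\int_{1/q}^\infty(\mu_h*\eta)\frac{dh}{h^4}=c_q(f_0-f_1+e),\qquad\int e=0,\qquad\|e\|_*\le Cq^{-1/2}.\tag{16}$$

Let $U$ have density $|\eta|/\|\eta\|_1$. Independently, let $h$ have density $3q^{-3}h^{-4}$ on $[1/q,\infty)$, and put $H=h\operatorname{sign}\eta(U)$. Then $(q+1)\mathbb EH^2=3(q+1)/q^2\le1$, so $(U,H)$ defines a parity pair $\mu^\pm$. Its second moments are bounded uniformly in $q$.

Write $e=e_+-e_-$ with $e_\pm\ge0$. Normalize $f_0+e_+$ and $f_1+e_-$, which have equal mass, to probability densities $p_0$ and $p_1$. By (16),
$$\mu^+-\mu^-=2\,\mathbb E[\delta_U*\mu_H]=a_q(p_0-p_1)\qquad\text{with}\qquad a_q\ge cq^{-7/2}.$$

Put $J=q^4$, $\omega=1/(1+Ja_q)$ and $p_s=(1-s)p_0+sp_1$. For $0\le j\le J$, define
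$$P_j=(1-\omega)p_{j/J}+\omega\mu^+.$$
Since $\omega a_q=(1-\omega)/J$, we have
$$P_{j+1}=(1-\omega)p_{j/J}+\omega\mu^-\qquad(j<J).$$
Thus $(P_j,P_{j+1})$ is a parity pair. To realize it, use $(U,H)$ with probability $\omega$, and otherwise draw $U$ from $p_{j/J}$ and take $H=0$.

As $q\to\infty$ we have $\omega\to0$, so $P_0\to f_0$ and $P_J\to f_1$ in $\|\cdot\|_*$. Hence $|N(P_0)-N(P_J)|\ge c$ for large $q$, and some $j$ satisfies $|N(P_j)-N(P_{j+1})|\ge c/q^4$. ∎

### B.3 Proof of Theorem 4.3

A continuous map $\Phi:\mathcal X\to\mathcal L(\mathbb R^d,\mathcal Y)$ defines the kernel $K(x,x')=\Phi(x)\Phi(x')^*$. Its diagonal has rank at most $d$, and its unit ball is $\{\Phi(\cdot)w:\|w\|\le1\}$. We first record an elementary lower bound, which is used again in Appendix C.

**Lemma B.1.** Let $v_1,\dots,v_d\in\mathcal Y$ be orthogonal with norms at most $s$. Suppose that $|N(v_j-y)-N(-y)|\ge\gamma$ for some $y$ and all $j$. Then some kernel whose diagonal has rank at most $d$ and norm at most $s^2$, and some distribution, have uniform deviation at least $c\gamma\min\{1,\sqrt{\log(ed)/n}\}$ for all $n$.

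*Proof.* Let $\chi_j(x)$ be the $j$-th coordinate of $x$ in an orthonormal basis, clipped to $[0,1]$. Put $\Phi(x)w=\sum_jw_j\chi_j(x)v_j$. Let the first $d$ coordinates of $x$ be independent fair bits, and let the label be $y$.

Testing on the coordinate vectors $w$ bounds the deviation from below by $\frac\gamma{2n}\mathbb E\max_j|Z_j|$. Here $Z_1,\dots,Z_d$ are independent sums of $n$ uniform signs.

Split each sum into $k=\min\{n,1+\lfloor\log_{11}d\rfloor\}$ blocks of size at least $n/(2k)$. By the Paley-Zygmund inequality, a block of size $l$ has sum at least $\sqrt l/2$ with probability at least $3/32>1/11$. So $Z_j\ge\sqrt{nk/8}$ with probability at least $1/(11d)$. By independence, $\mathbb E\max_j|Z_j|\ge c\sqrt{nk}$. ∎

We now prove the theorem. Since $N$ is non-constant, it differs at two points at distance at most $1$. Lemma B.1 with $d=1$ gives the lower bound $c_N/\sqrt n$. This settles all $d$ below any threshold depending on $N$.

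For large $d$, let $m=\lceil\sqrt{\log d/\log\log d}\,\rceil\ge2$, and let $Q$ be the largest power of two with $Q^m\le d$. Then $Q\to\infty$ with $d$, and
$$Q\le d^{1/m},\qquad k=\binom{m+Q-2}m\ge\Big(\frac Qm\Big)^m\ge\frac d{(2m)^m}.\tag{17}$$

Apply Lemma 4.1 to the pair from Lemma 4.2, whose gap is $\gamma\ge c_NQ^{-4}$. Choose distinct points $x^1,\dots,x^k\in\mathcal X$ and continuous functions $\chi_i:\mathcal X\to[0,1]$ with disjoint supports and $\chi_i(x^i)=1$. Put $\Phi=\sum_i\chi_iA_i$. Let $x$ be uniform on these points, and let the label be $y$.

The loss of $w_b$ at $x^i$ is $N(P^{b_i})$. Maximizing over $b$ shows that the deviation is at least $\frac\gamma2\,\mathbb E\sum_i|\hat p_i-1/k|$, where the $\hat p_i$ are the empirical frequencies.

A centered binomial variable with variance $v$ has fourth moment at most $v+3v^2$. By Hölder's inequality, its mean absolute value is at least $v/\sqrt{1+3v}$. Here $n/(2k)\le v\le n/k$, so the deviation is at least
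$$\frac\gamma8\min\{1,\sqrt{k/n}\}.$$
By (17), both $Q^4$ and $(2m)^m$ are at most $\exp(C\sqrt{\log d\log\log d})$, and the theorem follows. ∎

## C Proofs of Theorems and Corollary in Section 5

Let $A_i$ be evaluation at $x_i$. Since $0\in\mathcal B_{\mathcal K}$, symmetrization bounds the uniform deviation by
$$\frac4n\,\mathbb E\sup_{\|w\|\le1}\sum_i\varepsilon_iN(A_iw-y_i).\tag{18}$$

**Proof of Theorem 5.1.** The deviation is at most $2$, because $|\bar\ell_F|\le1$. The remaining upper bounds follow from (18), using Corollary 3.1.1 in the first two cases and (1) in the third.

The lower bound for order one is Lemma B.1 with $d=1$, applied as in Section B.3. For higher order it is Theorem 4.3.

For order two, there are a mean $a$ and standard deviations $s_0<s_1$ at which $N$ differs. By subdividing, we may assume $s_1^2-s_0^2\le1$. Choose $e_0,\dots,e_d$ orthonormal with mean zero. Apply Lemma B.1 with $y=-a1-s_0e_0$ and $v_j=(s_1^2-s_0^2)^{1/2}e_j$. ∎

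**Proof of Theorem 5.2.** For the upper bounds, fix the sample and restrict (18) to a finite-dimensional subspace. Truncate each $A_i$ to its $J$ largest singular values. Each loss value changes by at most $\sqrt{\tau_{J+1}}$.

In the first part take $J=\lfloor e^{n-1}\rfloor$, so that $\log(eJ)\le n<\log(e(J+1))$. By (2), the deviation is at most
$$C\max_{j\le J}\sqrt{\frac{\tau_j\log(ej)}n}+4\sqrt{\tau_{J+1}},$$
which has the stated order. In the second part take $J=n$, apply (1), and use $\tau_{n+1}\le\frac1n\sum_{j\le n}\tau_j$.

For the lower bounds, note that a diagonal of rank at most $d$ and norm at most $\tau_d$ obeys the profile $\tau$. In the first part, apply Lemma B.1 with $y=0$ and $\|v_j\|=\sqrt{\tau_d}$, and take the supremum over $d$.

In the second part, choose $d\le n$ maximizing $d\tau_d$, so that $\sum_{j\le n}\tau_j\le d\tau_d\log(en)$. Multiply $\Phi$ and $y$ in Theorem 4.3 by $\sqrt{\tau_d}$. Since $\|\cdot\|_p$ is homogeneous, the deviation is at least $c_p\zeta(n)^{-1}\sqrt{d\tau_d/n}$. Finally, $\sqrt{\log(en)}\le C\zeta(n)$. ∎

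**Proof of Corollary 5.2.1.** For $j\ge0$, consider the ball of radius $2^jb/\sqrt\kappa$. On it all residuals have norm at most $s_j=2^{j+1}b$. The squared loss therefore agrees there with $\min(\|r\|,s_j)^2$, which is $2s_j$ times a loss of order two.

By (2) and (18), the expected supremum of $|R-R_e|$ over this ball is at most $Cs_j^2/\sqrt n$. This includes the term $b^2/\sqrt n$ that comes from $\ell_y(0)$.

Apply McDiarmid's inequality with failure probability $\eta/(2(j+1)^2)$, and take a union bound over $j$. Given $F$ and $s$, use the least $j$ with $2^jb\ge s$. Then $F$ lies in the $j$-th ball, $s_j\le4s$, and $j+1\le2\log(es/b)$, which gives the claim. ∎
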